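# Exact Hidden-State Realizations of Observable Operator Models and Predictive State Representations: Countably Many States and Bounded Mean Memory under Exploring Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable operator models (OOMs) and predictive state representations (PSRs) describe stochastic and controlled processes of finite rank. They are strictly more expressive than hidden Markov models (HMMs) and partially observable Markov decision processes (POMDPs) with finitely many states. We ask whether they nevertheless have exact hidden-state descriptions that use little memory.

We prove that every controlled process of finite rank $d$ over a finite alphabet $\Sigma$ is generated exactly by a POMDP with countably many states and a finite core. Under every policy whose input probabilities are bounded away from zero, returns to the core have exponential tails and the hidden state has bounded expected description length. In particular, every stationary OOM is a stationary countable-state HMM with finite state entropy, and every stationary ergodic OOM is a concatenation of i.i.d. words. If predictions forget their initial state in time $T$, then order $d\log(dT\log|\Sigma|)$ bits suffice on time average. This order is optimal in the worst case for controlled processes, and the assumption on the policy cannot be dropped. The hidden states are built from invalid model states whose negative probabilities are clipped.

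**Keywords:** observable operator models, predictive state representations, hidden Markov models, realization theory, negative probabilities

## 1. Introduction

Every finite hidden Markov model (HMM) generates a process of finite rank. Gilbert (1959) conjectured the converse, which is false (Dharmadhikari, 1963; Fox and Rubin, 1968). The processes of finite rank are described instead by observable operator models (OOMs) (Jaeger, 2000), and their input-output counterparts by linear predictive state representations (PSRs) (Littman et al., 2001). Some of them cannot even be generated by a finite-dimensional quantum system (Fanizza et al., 2024). Thon and Jaeger (2015) place these models in a common algebraic framework. They stress that the state of an OOM or PSR is a prediction, whereas HMMs and partially observable Markov decision processes (POMDPs) postulate a hidden mechanism, and they leave open how to find an HMM close to a given OOM.

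Behind this lies the question of how much the algebraic models really add. Is there a process of finite rank that no hidden Markov mechanism can generate without ever-growing memory? Counting states does not settle this, since a variable with infinitely many values may need only a few bits on average. Nor is it enough to allow countably many states. Storing the entire history realizes any process, but the memory then grows without bound. Some stationary processes, such as uncountable mixtures of coin tosses, have no stationary countable realization at all (Dharmadhikari, 1964).

In this paper we show that the answer is no. Every OOM has an exact realization with countably many hidden states and bounded mean memory. The same holds for every PSR, provided that the policy chooses each input with probability bounded away from zero. The process need not be stationary or ergodic, and it may assign probability zero to some words. The realization has no access to future inputs, and a single realization works for all such policies.

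Earlier work characterizes when finitely many hidden states suffice (Heller, 1965; Vidyasagar, 2011), constructs approximations (Finesso et al., 2006), or obtains regenerative representations under continuity assumptions (Lalley, 1986; Comets et al., 2002). The closest result on countable realizations known to us is that of Fox and Rubin (1968), who split an observed state of finite rank into countably many Markovian states. We know of no earlier bound on return times or mean memory that covers all OOMs, and of none that covers all PSRs.

In Section 2 we introduce an order and a norm on states. We show that under an exploring policy, predictions forget their initial state exponentially fast on average. This defines a forgetting time $T$.

In Section 3 we turn to invalid states, which predict negative probabilities. Such states are a familiar nuisance in learning, where their predictions are repaired by clipping. We show that clipped states can be subtracted from one another without losing nonnegativity, under a condition that is preserved over time.

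Section 4 contains the main result, Theorem 12. We construct the realization, bound its return times and memory in terms of the rank and $T$, and derive the consequences for stationary processes and quantum systems. We then show that exploration cannot be dispensed with and that the memory bound has the right worst-case order for controlled processes.

### 1.1 Notation

Let $\Sigma_I$ and $\Sigma_O$ be finite input and output alphabets, and let $\Sigma=\Sigma_I\times\Sigma_O$. We write $z=ao$ for symbols, $\bar x,\bar y$ for words and $\varepsilon$ for the empty word. The first $j$ symbols of $\bar x$ form $\bar x_{\le j}$, and the rest form $\bar x_{>j}$. The symbol $\log$ denotes the base-two logarithm, and $h=1+\lceil\log|\Sigma|\rceil$.

A function $v:\Sigma^*\to\mathbb R$ is *consistent* if $\sum_o v(\bar xao)=v(\bar x)$ for all $\bar x$ and $a$. Its *mass* is $v(\varepsilon)$. Inequalities between functions, and the positive and negative parts $v_+,v_-\ge0$, are understood pointwise. A nonnegative consistent function is bounded by its mass. A *controlled process* is a nonnegative consistent function $f$ of mass one. Stochastic processes are the case $|\Sigma_I|=1$.

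Put $(\tau_{\bar x}v)(\bar y)=v(\bar x\bar y)$ and $\mathcal F=\operatorname{span}\{\tau_{\bar x}f:\bar x\in\Sigma^*\}$. The *rank* of $f$ is $d=\dim\mathcal F$. It is finite exactly when $f$ has a linear PSR, or an OOM if $|\Sigma_I|=1$ (Thon and Jaeger, 2015). We assume $d<\infty$ throughout and call the elements of $\mathcal F$ *states*. All states are consistent.

A *policy* $\pi$ assigns an input distribution $\pi(\cdot\mid\bar x)$ to every history. Let $\pi(\bar x)$ be the product of the input probabilities along $\bar x$, and write
$$\langle g\rangle_{\pi,n}=\sum_{\bar x\in\Sigma^n}\pi(\bar x)g(\bar x).$$
A class $\Pi$ of policies is *closed* if, along with $\pi$, it contains every continuation $\pi^{\bar x}(\cdot\mid\bar y)=\pi(\cdot\mid\bar x\bar y)$. For $\eta>0$, a policy is *$\eta$-exploring* if $\pi(a\mid\bar x)\ge\eta$ for all $a$ and $\bar x$. These policies form a closed class. When $|\Sigma_I|=1$, the only policy is $1$-exploring.

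**Definition 1** *A* countable POMDP *consists of a countable set $Q$ of hidden states, an initial distribution, and probabilities $M(o,r'\mid r,a)$ of emitting $o$ and moving from $r$ to $r'$ on input $a$. It* realizes *$f$ if it produces the outputs of every word $\bar x$ with probability $f(\bar x)$ when given the inputs of $\bar x$. For $|\Sigma_I|=1$ it is a* countable HMM*.*

*Fix a prefix-free binary code for $Q$, with codeword lengths $\ell$, and let $S_t$ be the hidden state at time $t$ under a policy. The* mean memory *at time $t$ is $\mathbb E\,\ell(S_t)$. The* average memory *over $N$ steps is $\frac1N\sum_{t<N}\mathbb E\,\ell(S_t)$.*

Memory thus counts the bits carried from one step to the next. Neither the code nor the transition probabilities depend on time. To attach outputs to hidden states instead of transitions, one stores one output symbol in addition.

## 2. Basic Properties of Predictive States

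Let $\mathcal K=\{v\in\mathcal F:v\ge0\}$ be the cone of *valid* states, and let $B$ be the set of valid states of mass one. The set $B$ is compact and convex. It spans $\mathcal F$, so it has dimension $d-1$. Let $c$ be its centroid, and define
$$\|v\|=\inf\{t\ge 0:|v|\le tc\}.$$

**Lemma 2** *This is a norm on $\mathcal F$. Every $k\in\mathcal K$ satisfies $\|k\|\le d\,k(\varepsilon)$. Moreover,*
$$c(\bar x\bar y)\le d\,c(\bar x)c(\bar y),\qquad \|\tau_{\bar x}v\|\le d\,c(\bar x)\|v\|.$$

**Proof** The case $d=1$ is immediate. For $d\ge2$ we use Minkowski's theorem on centroids (see Bonnesen and Fenchel, 1934): an $n$-dimensional convex body with centroid $c$ contains $c-(u-c)/n$ whenever it contains $u$. With $n=d-1$ this gives $u\le dc$ for all $u\in B$, which is the bound on $\|k\|$. Since $B$ spans $\mathcal F$, the norm is finite everywhere. Taking $k=\tau_{\bar x}c$ gives the first displayed inequality, and $|v(\bar x\bar y)|\le\|v\|c(\bar x\bar y)$ gives the second. ■

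Whenever $c(\bar x)>0$, we write $u_{\bar x}=\tau_{\bar x}c/c(\bar x)\in B$. Next we measure how much the prediction after a word still depends on the state before it.

**Definition 3** *Let*
$$\gamma(\bar x)=\max\{\|\tau_{\bar x}v\|:\ v\in\mathcal F,\ \|v\|\le1,\ v(\bar x)=0\}.$$
*The* forgetting time *of $f$ under a closed class $\Pi$ is the least $T\ge1$ such that $\langle\gamma\rangle_{\pi,T}\le1/(16d)$ for all $\pi\in\Pi$.*

For example, $\gamma(\bar x)=0$ if $\bar x$ resets the process. The function $\gamma$ need not be submultiplicative, but the following variant is.

**Lemma 4** *The function $\kappa(\bar x)=2\sqrt{d\,c(\bar x)\gamma(\bar x)}$ satisfies $2\gamma\le\kappa\le2dc$ and $\kappa(\bar x\bar y)\le\kappa(\bar x)\kappa(\bar y)$.*

**Proof** The first claim follows from $\gamma\le dc$. For the second we may assume $c(\bar x\bar y)>0$. Let $\|v\|\le1$ and $v(\bar x\bar y)=0$. Put $t=v(\bar x)/c(\bar x)$ and $e=\tau_{\bar x}(v-tc)$. Then $|t|\le1$ and $\|e\|\le2\gamma(\bar x)$. Since $e(\bar y)=-t\,c(\bar x\bar y)$, we also have $|t|\,c(\bar x\bar y)\le\|e\|c(\bar y)$. Applying Lemma 2 to $\tau_{\bar x}v=t\tau_{\bar x}c+e$ gives
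$$c(\bar x\bar y)\|\tau_{\bar x}v\|\le 2d\,c(\bar x)c(\bar y)\|e\|\le4d\,c(\bar x)c(\bar y)\gamma(\bar x).$$
The state $\tau_{\bar x}v$ vanishes at $\bar y$, so $\|\tau_{\bar x\bar y}v\|\le\gamma(\bar y)\|\tau_{\bar x}v\|$. Hence
$$c(\bar x\bar y)\gamma(\bar x\bar y)\le4d\,c(\bar x)\gamma(\bar x)\,c(\bar y)\gamma(\bar y).$$
Multiply by $4d$ and take square roots. ■

**Proposition 5** *If the forgetting time $T$ under a closed class $\Pi$ is finite, then $\langle\gamma\rangle_{\pi,n}\le2d\,2^{-n/T}$ for all $\pi\in\Pi$ and $n\ge0$.*

**Proof** Since $\langle c\rangle_{\pi,n}=1$, the Cauchy–Schwarz inequality gives
$$\langle\kappa\rangle_{\pi,n}\le2\sqrt{d\,\langle\gamma\rangle_{\pi,n}}.\tag{1}$$
In particular, $\langle\kappa\rangle_{\pi,T}\le\frac12$. Cut a word into blocks of length $T$ and a remainder. Lemma 4 and the closedness of $\Pi$ yield $\langle\kappa\rangle_{\pi,n}\le2d\,2^{-\lfloor n/T\rfloor}$. Now use $\gamma\le\kappa/2$. ■

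**Proposition 6** *For every $\eta>0$, every controlled process of finite rank has a finite forgetting time under the class of $\eta$-exploring policies.*

The proof is given in the appendix. It uses the martingale argument behind the merging theorem of Blackwell and Dubins (1962). Passing from merging to an exponential rate through a submultiplicative quantity follows an idea used for quantum trajectories by Benoist et al. (2019), who work with second exterior powers.

## 3. Invalid States

A generator can discard its history when many histories have a common component of their future. Valid states need not supply such components, because two states on different extreme rays of $\mathcal K$ dominate no common nonzero valid state. However, all states within distance $\delta$ of $u$ dominate $u-\delta c$. This state may be invalid. In this section we show how to use it all the same.

### 3.1 Clipping

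We call a state *live* if its mass is positive.

**Definition 7** *For a live state $v$ and $z=ao$, put*
$$\rho_a(v)=\frac{v(\varepsilon)}{\sum_{o'}v(ao')_+}\in(0,1],\qquad v\circ z=\begin{cases}\rho_a(v)\,\tau_zv&\text{if }v(z)>0,\\0&\text{otherwise.}\end{cases}$$
*Set $0\circ z=0$, and extend $\circ$ to words symbol by symbol. The* clipped function *of $v$ is $v^\flat(\bar x)=(v\circ\bar x)(\varepsilon)$.*

At each step, negative predictions are replaced by zero and the others are rescaled. The following facts are immediate. The state $v\circ\bar x$ is either zero, or live and equal to $\rho\,\tau_{\bar x}v$ for some $\rho\in(0,1]$. The function $v^\flat$ is nonnegative and consistent, although it need not lie in $\mathcal F$. Furthermore, $v^\flat(\bar x\bar y)=(v\circ\bar x)^\flat(\bar y)$ and $(tv)^\flat=tv^\flat$ for $t\ge0$. If $v$ is valid, then $v^\flat=v$.

### 3.2 Subtracting Clipped States

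Clipping is nonlinear, so we have to keep a record of what has been subtracted.

**Definition 8** *A* ledger *is a tuple $L=(v_0;v_1,\dots,v_k)$ of states, each live or zero, such that*

*(i) every nonzero $v_j$ with $j\ge1$ satisfies $v_j\le t_jv_0$ for some $t_j>0$, and*

*(ii) $\sum_{j\ge1}(v_j)_+\le(v_0)_+$.*

*Its* remainder *is $g_L=v_0^\flat-\sum_{j\ge1}v_j^\flat$, and its* mass *is $g_L(\varepsilon)$.*

The next proposition is the reason why the construction will be exact.

**Proposition 9** *If $L$ is a ledger, then so is $L\circ z=(v_0\circ z;v_1\circ z,\dots,v_k\circ z)$. Consequently, $g_L$ is nonnegative and consistent.*

**Proof** Let $z=ao$ and $J=\{j\ge1:v_j\circ z\ne0\}$. If $J$ is empty, both conditions are trivial. For $j\in J$, condition (i) gives $v_0(z)>0$, so $v_0$ is live and $v_0\circ z\neq0$. By consistency,
$$\rho_a(v)=1-\frac{\sum_{o'}v(ao')_-}{\sum_{o'}v(ao')_+}.$$
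This expression is invariant under positive scaling and nondecreasing in $v$. Hence $\rho_a(v_j)\le\rho_a(v_0)$ for $j\in J$. Condition (i) persists because $\tau_z$ preserves the order. Condition (ii) persists because
$$\sum_{j\in J}\rho_a(v_j)\,v_j(z\bar y)_+\le\rho_a(v_0)\,v_0(z\bar y)_+ .$$
Finally, $g_L(\bar x)$ is the mass of the ledger $L\circ\bar x$, which is nonnegative by (ii) evaluated at $\varepsilon$. Consistency is preserved by linear combinations. ■

For $u\in B$, the *spread* of $L$ about $u$ is
$$D(L,u)=\sum_{j\ge0}\|v_j-v_j(\varepsilon)u\|.$$
A small spread leaves room for a further entry.

**Proposition 10** *Let $L$ be a ledger of mass $m$, and let $u\in B$. If $v$ is live and $v\le mu-D(L,u)\,c$, then appending $v$ to $L$ gives a ledger.*

**Proof** Put $e_j=\|v_j-v_j(\varepsilon)u\|$. Then $v_0\ge v_0(\varepsilon)u-e_0c$ and $(v_j)_+\le v_j(\varepsilon)u+e_jc$. Therefore
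$$v_0-\sum_{j\ge1}(v_j)_+\ \ge\ mu-D(L,u)\,c\ \ge\ v.$$
This gives $v\le v_0$, and it gives (ii) at every word where $v$ is positive. At all other words, (ii) is unchanged. ■

### 3.3 A Finite Core

The *negativity* of a state is
$$\nu(v)=\min\{k(\varepsilon):k\in\mathcal K,\ v+k\in\mathcal K\}.$$
The minimum exists because $k=\|v\|c$ is feasible and $B$ is compact. The function $\nu$ is positively homogeneous, and
$$\sum_o\nu(\tau_{ao}v)\le\nu(v),\qquad \nu(v')\le\nu(v)+(v-v')(\varepsilon)\quad\text{if }v'\le v.\tag{2}$$
Indeed, if $k$ is optimal for $v$, then $\tau_{ao}k$ is feasible for $\tau_{ao}v$, and $k+v-v'$ is feasible for $v'$. Let $B_1$ be the set of states of mass one and negativity at most one.

**Lemma 11** *Let $0<\delta\le\frac18$. There is a set $\mathcal C$ of at most $1+(5d/\delta)^{d-1}$ states of mass one and norm at most $3d$, with $f\in\mathcal C$, and a map $v\mapsto[v]$ from $B_1$ to $\mathcal C$ such that*
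$$(1-\delta)[v]\le v,\qquad(1-\delta)\,\nu([v])\le\nu(v)+\delta.\tag{3}$$

**Proof** Every $v\in B_1$ is the difference of valid states of mass at most two and at most one. Lemma 2 gives $-dc\le v\le2dc$, so $\|v-c\|\le2d$. Choose a maximal $\delta$-separated subset of $B_1$. Comparing volumes in the hyperplane of mass one shows that it has at most $(1+4d/\delta)^{d-1}$ points.

Let $\mathcal C$ consist of $f$ and the states $(w-\delta c)/(1-\delta)$ for $w$ in this subset. Their norms are at most $2d/(1-\delta)\le3d$. Given $v\in B_1$, choose $w$ with $\|v-w\|\le\delta$ and let $[v]$ be the corresponding state. Then $w-\delta c\le v$, which is the first inequality. The second follows from (2). ■

### 3.4 Historical Remarks

Clipping is a bare version of the repair heuristic for learnt models of Jaeger et al. (2006), which Thon and Jaeger (2015) list among the remedies for negative probabilities. Here it is applied to states that are made invalid on purpose, and the ledger accounts exactly for the error it causes.

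Obtaining hidden states from a cone of future distributions that is invariant under the operators goes back to Heller (1965). Creating regeneration by subtracting a common component is the splitting method of Athreya and Ney (1978) and Nummelin (1978). Lalley (1986) and Comets et al. (2002) developed regenerative constructions for processes whose predictions depend on the past in a uniformly continuous way. Our construction needs only the average forgetting of Proposition 5. Its components are consistent for every input, so they never constrain future actions.

## 4. Realization

We now state the main result and prove it in three steps.

**Theorem 12** *Let $f$ be a controlled process of rank $d<\infty$ over finite alphabets, and let $0<\delta\le\frac18$. There is a countable POMDP realizing $f$, with a code and a set of at most $1+(5d/\delta)^{d-1}$* core states *that contains its initial state. These depend only on $f$ and $\delta$, and they have the following properties.*

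*Let $\Pi$ be any closed class of policies with finite forgetting time $T$, and put $\Theta=260\,d^2T$. Under every $\pi\in\Pi$:*

*(i) Starting from any core state, the probability of visiting no core state in steps $1,\dots,n$ is at most $6d\,e^{-n/\Theta}$.*

*(ii) The mean memory at every time is at most $(d-1)\log(5d/\delta)+3+6dh\Theta^2$.*

*(iii) The average memory over any number of steps is at most $(d-1)\log(5d/\delta)+3+20h\Theta^2\sqrt{d\delta}$.*

By Proposition 6, the single realization with $\delta=\frac18$ has bounded mean memory under all $\eta$-exploring policies, with a bound depending on $f$ and $\eta$. If the realization may depend on $T$, the choice $\delta=1/(400\,dh^2\Theta^4)$ gives average memory at most
$$(d-1)\log(2000\,d^2h^2\Theta^4)+4=\mathcal O\big(d\log(2dTh)\big).\tag{4}$$

### 4.1 The Construction

For every $s\in\mathcal C$ and every word $\bar x$ we define a ledger $L(s,\bar x)$, whose mass we denote by $m(s,\bar x)$. We start with $L(s,\varepsilon)=(s)$. After each symbol, we try to transfer an amount $b$ of the remaining mass to a state $s'\in\mathcal C$.

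**Algorithm 1:** Compute $L(s,\bar xz)$ from $L(s,\bar x)$

1. Let $L'=L(s,\bar x)\circ z$, and let $m'$ be its mass. Set $b=0$ and $s'=f$.
2. If $m'>0$ and $\bar x=\varepsilon$, put $v=(s\circ z)/m'$. If $\nu(v)\le1$, set $b=(1-\delta)m'$ and $s'=[v]$.
3. If $m'>0$ and $\bar x\ne\varepsilon$, put $u=u_{\bar xz}$. If $D(L',u)\le m'/8$, set $b=\frac78(1-\delta)m'$ and $s'=[(8u-c)/7]$.
4. Let $L(s,\bar xz)$ be $L'$ with $bs'$ appended. Record $b(s,\bar xz)=b$ and $\varphi(s,\bar xz)=s'$.

Step 3 is well defined. If $m'>0$, then $s(\bar xz)>0$ and hence $c(\bar xz)>0$. Also, $(8u-c)/7$ has mass one and negativity at most $\frac17$.

The result is always a ledger. In Step 2 this follows from $bs'\le s\circ z$. In Step 3 it follows from Proposition 10, since (3) gives
$$bs'\le m'u-\tfrac18m'c.\tag{5}$$

The hidden states are the pairs $(s,\bar x)$ with $m(s,\bar x)>0$. The core states are the pairs $(s,\varepsilon)$, and the initial state is $(f,\varepsilon)$. From $(s,\bar x)$ on input $a$, the POMDP emits $o$ and moves, with $z=ao$,
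$$\text{to }(s,\bar xz)\text{ with probability }\frac{m(s,\bar xz)}{m(s,\bar x)},\qquad\text{to }(\varphi(s,\bar xz),\varepsilon)\text{ with probability }\frac{b(s,\bar xz)}{m(s,\bar x)}.$$
It therefore stores only its last core state and the word observed since then.

**Proposition 13** *These probabilities define a POMDP that realizes $f$.*

**Proof** Write $g_{s,\bar x}$ for the remainder of $L(s,\bar x)$, so that $g_{s,\varepsilon}=s^\flat$. By construction,
$$g_{s,\bar x}(z\bar y)=g_{s,\bar xz}(\bar y)+b(s,\bar xz)\,g_{\varphi(s,\bar xz),\varepsilon}(\bar y).\tag{6}$$
By Proposition 9, all remainders are nonnegative and consistent. In particular, those of mass zero vanish identically. Setting $\bar y=\varepsilon$ in (6) and summing over $o$ shows that the transition probabilities sum to one for each input. Induction on word length in (6) shows that the POMDP started in $(s,\bar x)$ generates $g_{s,\bar x}/m(s,\bar x)$. For the initial state this is $f^\flat=f$. ■

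### 4.2 Return Times

The POMDP is prevented from returning while the spread is large compared with the remaining mass. We first show that each entry's contribution to the spread decays with its age.

**Lemma 14** *Let $p$ be a positive multiple of an element of $\mathcal C$, and suppose that $p\le w\,u_{\bar x}$ for a number $w>0$. If $v=p\circ\bar y$ is nonzero, then*
$$\|v-v(\varepsilon)u_{\bar x\bar y}\|\le4d\,w\,\gamma(\bar y).$$

**Proof** We have $p(\varepsilon)\le w$, so $\|p\|\le3dw$. Write $v=\rho\,\tau_{\bar y}p$ with $0<\rho\le1$. Since $0<p(\bar y)\le w\,u_{\bar x}(\bar y)$, the number $\theta=p(\bar y)/u_{\bar x}(\bar y)$ lies in $(0,w]$. Then
$$v-v(\varepsilon)u_{\bar x\bar y}=\rho\,\tau_{\bar y}(p-\theta u_{\bar x}).$$
The state $p-\theta u_{\bar x}$ vanishes at $\bar y$ and has norm at most $4dw$. ■

**Proposition 15** *The construction satisfies Theorem 12 (i).*

**Proof** Fix $s\in\mathcal C$ and $\pi\in\Pi$. Let
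$$\alpha_n=\langle m(s,\cdot)\rangle_{\pi,n},\qquad\beta_n=\langle b(s,\cdot)\rangle_{\pi,n}.$$
The transition probabilities telescope. Thus $\alpha_n$ is the probability of no return in the first $n$ steps, and $\beta_n=\alpha_{n-1}-\alpha_n$ is the probability of a first return at step $n$.

Consider a word $\bar x$ of length $n\ge2$, and let $L'$ and $m'$ be as in the last application of Algorithm 1 along $\bar x$. Each nonzero entry created at a step $j<n$ satisfies the hypothesis of Lemma 14 for the prefix $\bar x_{\le j}$:

- For $j=0$ we may take $w=3d$, because $s\le3dc$.
- For $j=1$ we may take $w=3d\,c(\bar x_{\le1})$, because the entry is at most $s\circ\bar x_{\le1}\le3d\,\tau_{\bar x_{\le1}}c$.
- For $j\ge2$ we may take $w=2b(s,\bar x_{\le j})$, by (5) and because Step 3 transfers more than half of the available mass.

If $m'>0$, it follows that $D(L',u_{\bar x})\le\bar D(\bar x)$, where
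$$\bar D(\bar x)=4d\Big(3d\,\gamma(\bar x)+3d\,c(\bar x_{\le1})\gamma(\bar x_{>1})+2\sum_{j=2}^{n-1}b(s,\bar x_{\le j})\gamma(\bar x_{>j})\Big).$$
If a transfer takes place at step $n$, then $m(s,\bar x)\le b(s,\bar x)$. Otherwise, either $m'=0$ or $m'<8D(L',u_{\bar x})$. In all cases,
$$m(s,\bar x)\le b(s,\bar x)+8\bar D(\bar x).$$

Put $\lambda=2^{-1/T}\ge\frac12$. We average the last inequality, applying Proposition 5 to the continuations of $\pi$. This gives
$$\alpha_n\le\beta_n+64d^2\Big(9d\lambda^n+2\sum_{j=2}^{n-1}\lambda^{n-j}\beta_j\Big)\le128d^2Z_n,$$
where
$$Z_n=5d\lambda^n+\sum_{j=1}^n\lambda^{n-j}\beta_j.$$
The bound $\alpha_n\le128d^2Z_n$ also holds for $n=0,1$, since $\alpha_n\le1$.

Now let $\Phi_n=\alpha_n+Z_n$, so that $\Phi_n\le129d^2Z_n$. Using $Z_{n+1}=\lambda Z_n+\beta_{n+1}$ and $1-\lambda\ge1/(2T)$, we obtain
$$\Phi_{n+1}=\Phi_n-(1-\lambda)Z_n\le\Big(1-\frac1{258\,d^2T}\Big)\Phi_n .$$
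Since $\Phi_0\le6d$, we conclude that $\alpha_n\le6d\,e^{-n/\Theta}$. ■

### 4.3 Memory

To make the memory logarithmic in $T$, we also need excursions from the core to be rare. Let $p_t$ be the probability of an *exit* at time $t$, meaning that $S_t$ is a core state and $S_{t+1}$ is not.

**Lemma 16** *Under every policy, $\sum_{t<N}p_t\le4\delta N$ for all $N$.*

**Proof** Define $\Psi(s,\varepsilon)=\nu(s)$ on core states and $\Psi=\frac12$ on all other hidden states. We claim that, given the past and the next input $a$,
$$\mathbb E\big[\Psi(S_{t+1})+\tfrac12\mathbf 1\{\text{exit at }t\}\big]\le\Psi(S_t)+2\delta.\tag{7}$$

Suppose that $S_t$ is not a core state. By (3), any core state that it can enter has negativity at most $(\frac17+\delta)/(1-\delta)<\frac12$. So (7) holds.

Suppose that $S_t=(s,\varepsilon)$. Condition on the output $o$, which has probability $m'$, and let $v$ be as in Step 2. If $\nu(v)\le1$, the conditional expectation is $(1-\delta)\nu([v])+\delta\le\nu(v)+2\delta$. Otherwise it is $1<\nu(v)$. By (2), the average of $\nu(v)$ over the output is $\sum_o\nu(s\circ ao)\le\nu(s)$. This proves (7).

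Summing (7) over $t$ proves the lemma, because $\Psi\ge0$ and $\Psi(S_0)=\nu(f)=0$. ■

**Proof** [of Theorem 12] It remains to prove (ii) and (iii). Encode $(s,\bar x)$ by a fixed-length index for $s$, then each symbol of $\bar x$ preceded by a one, and finally a zero. This code is prefix-free, and
$$\ell(s,\bar x)\le(d-1)\log(5d/\delta)+3+h|\bar x|.$$
Let $A_t$ be the length of the word stored in $S_t$. For $1\le n\le t$, the event $A_t=n$ requires an exit at time $t-n$ and no return for $n$ steps. Since $\Pi$ is closed, Proposition 15 gives
$$\Pr(A_t=n)\le\min\{p_{t-n},\,6d\,e^{-n/\Theta}\}.$$
As $\sum_nne^{-n/\Theta}\le\Theta^2$, we have $\mathbb EA_t\le6d\Theta^2$. This proves (ii).

For (iii), bound the minimum by the geometric mean. Lemma 16 and the concavity of the square root give
$$\frac1N\sum_{t<N}\mathbb EA_t\le4\Theta^2\sqrt{6d}\cdot\frac1N\sum_{t<N}\sqrt{p_t}\le20\,\Theta^2\sqrt{d\delta}.\qquad■$$

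### 4.4 Stationary Processes and Quantum Systems

For stationary processes, the theorem gives a countable form of Gilbert's conjecture. It also links OOMs to stochastic languages, that is, to distributions on words.

**Corollary 17** *Every stationary process of finite rank over a finite alphabet is the output of a stationary countable HMM whose hidden state has finite entropy, bounded by (4).*

*If the process is also ergodic, it can be coupled with a stationary random set of cut points such that, given a cut at time zero, the words between successive cuts are i.i.d. and their lengths have exponential tails.*

**Proof** Take the realization used for (4). By Theorem 12 (ii), the laws of $S_t$ are tight. A subsequence of their Cesàro averages therefore converges in total variation to an invariant distribution $\mu$. Started from the law of any $S_t$, the HMM generates a shift of $f$, which equals $f$. Hence it also generates $f$ from $\mu$. Kraft's inequality gives $H(\mu)\le\sum_r\mu(r)\ell(r)$, and by Fatou's lemma this sum is bounded by (4).

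Every recurrent class contains a core state, since the stored word grows at each step outside the core. So $\mu$ is a finite mixture of the invariant laws of positive recurrent classes. An ergodic process is extreme among stationary processes, so in the ergodic case each class of positive weight generates $f$.

Fix such a class and a core state $r$ in it. Successive core visits form a finite irreducible Markov chain. The number of these visits before a return to $r$ therefore has geometric tails. By Theorem 12 (i), the gaps between core visits have a uniformly bounded conditional exponential moment. Together these facts give exponential tails for the return time to $r$. Cutting at the visits to $r$ and applying the strong Markov property completes the proof. ■

The least hidden-state entropy of a generator has been studied as a measure of complexity (Löhr and Ay, 2009). Corollary 17 shows that it is finite for all stationary OOMs, including those of Fanizza et al. (2024) that have no finite-dimensional quantum realization.

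**Corollary 18** *Consider a finite-dimensional quantum system subjected to a sequence of instruments chosen from a finite set, each with finitely many outcomes. Its outcomes can be generated exactly by a countable POMDP that has bounded mean memory under every $\eta$-exploring choice of instruments, for every $\eta>0$.*

**Proof** In Hilbert space dimension $n$, instruments act linearly on the $n^2$-dimensional real space of Hermitian matrices. The outcome probabilities thus form a controlled process of rank at most $n^2$. Apply Proposition 6 and Theorem 12. ■

For a single preparation and measurement, exact classical simulation with finite expected communication is due to Massar et al. (2001). Corollary 18 concerns unlimited sequences of operations on the same system.

### 4.5 Limits of the Result

The following two propositions are proved in the appendix. The first shows that the restriction on policies cannot be removed. It adapts the periodicity argument behind the classical counterexamples to Gilbert's conjecture.

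**Proposition 19** *There are a controlled process of rank three and a constant policy under which the average memory of every countable realization, with any code, tends to infinity.*

The second shows that (4) has the right order. Its use of impossible outcomes to constrain hidden states is in the spirit of Hardy (2004).

**Proposition 20** *Let $d=2k+1\ge3$, and let $q$ be an odd prime. There are a controlled process of rank $d$ and an exploring i.i.d. policy, with $h=\mathcal O(d\log q)$ and $T=\mathcal O(qd\log d)$, such that every countable realization and every code satisfy*
$$\liminf_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,\ell(S_t)\ \ge\ \frac{k\log q-3}{16}.$$
*For $q\ge\max\{d,17\}$ this is $\Omega(d\log(2dTh))$. For $d=3$ the same bounds hold for a stochastic process without inputs.*

In particular, no memory bound in terms of the rank alone is possible, even for OOMs.

## 5. Conclusion

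We have shown that every OOM, and every PSR driven by an exploring policy, has an exact countable hidden-state realization with bounded mean memory. The strict inclusion of finite HMMs in OOMs is therefore accounted for by excursions from a finite set of hidden states, and these excursions can be made arbitrarily rare. For PSRs there is a further obstruction. A policy that stops exploring can force a hidden-state model to accumulate memory indefinitely, while the PSR keeps its dimension.

Two questions remain. Our construction uses the cone of valid states, and we give no efficient procedure for computing it from the parameters of a model. Also, for processes without inputs we have shown that the factor $\log T$ in (4) is necessary, but we have not determined the best dependence on $d$.

## Appendix

**Proof** [of Proposition 6] Choose a basis $v_1,\dots,v_d$ of $\mathcal F$ with $\|v_i\|=1$. Choose a finite set $Y$ of words on which no nonzero state vanishes identically, and let $l\ge1$ bound their lengths.

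Fix an $\eta$-exploring policy $\pi$, and draw words with probabilities $\pi(\bar x)c(\bar x)$. A state vanishes wherever $c$ does. By consistency, the ratios $R_i(\bar x)=v_i(\bar x)/c(\bar x)$ therefore form martingales $R_{i,n}$, and these are bounded by one in absolute value.

For $c(\bar x)>0$, the linear map $v\mapsto\tau_{\bar x}v-v(\bar x)u_{\bar x}$ agrees with $\tau_{\bar x}$ on the states that vanish at $\bar x$. By equivalence of norms, there is a constant $C$, independent of $\bar x$, with
$$\gamma(\bar x)\le C\sum_i\sum_{\bar y\in Y}c(\bar x\bar y)\,|R_i(\bar x\bar y)-R_i(\bar x)|.$$
Here terms with $c(\bar x\bar y)=0$ are read as zero, so the bound also holds when $c(\bar x)=0$. Since $\pi(\bar x\bar y)\ge\eta^l\pi(\bar x)$, we obtain
$$\langle\gamma\rangle_{\pi,n}\le C|Y|\eta^{-l}\sum_i\sqrt{\mathbb E(R_{i,n+l}-R_{i,n})^2}.$$

Martingale increments are orthogonal. For every $N$, some $n\in\{0,l,\dots,(N-1)l\}$ therefore satisfies $\sum_i\mathbb E(R_{i,n+l}-R_{i,n})^2\le d/N$. For this $n$ we have $\langle\gamma\rangle_{\pi,n}\le C'N^{-1/2}$, where $C'$ does not depend on $\pi$ or $N$. Lemma 4 and (1) now give
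$$\langle\gamma\rangle_{\pi,Nl}\le\tfrac12\langle\kappa\rangle_{\pi,Nl}\le d\,\langle\kappa\rangle_{\pi,n}\le2d\sqrt{dC'}\,N^{-1/4}.$$
This tends to zero uniformly in $\pi$. ■

**Proof** [of Proposition 19] Let $\theta$ be an irrational multiple of a full turn. The process keeps an angle $\xi$, initially zero. The input *turn* adds $\theta$ to $\xi$ and outputs $+1$. The input *read* outputs $\pm1$ with probabilities $(1\pm\cos\xi)/2$ and resets $\xi$ to zero. The coordinates $(1,\cos\xi,\sin\xi)$ show that the rank is three.

Take any countable realization and the policy that always turns. Then $S_t$ is a homogeneous Markov chain. If $\psi(r)$ is the expected output of *read* in the hidden state $r$, then $\mathbb E\,\psi(S_t)=\cos t\theta$.

Suppose that the average memory stays bounded along a subsequence. Only finitely many hidden states have codewords below any given length, and the expected fraction of time spent in a transient or null recurrent state tends to zero. The chain must therefore enter a positive recurrent class almost surely.

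Finitely many of these classes carry all but an arbitrarily small probability. By the convergence theorem for Markov chains, $\mathbb E\,\psi(S_t)$ is then eventually within any prescribed distance of some periodic sequence. It follows that $\frac1N\sum_{t<N}\cos(t\theta)\,\mathbb E\,\psi(S_t)\to0$. But this average equals $\frac1N\sum_{t<N}\cos^2t\theta$, which tends to $\frac12$. ■

**Proof** [of Proposition 20] The process keeps a vector $\xi\in\mathbb Z_q^k$, initially zero, and has outputs in $\mathbb Z_q$. Let $\theta$ be one $q$-th of a full turn. A *turn* is an input $g\in\mathbb Z_q^k$, which is added to $\xi$ and produces the output zero. There are also $k$ *reads*. The $i$-th read outputs $j$ with probability
$$\frac{1-\cos\big((j-\xi_i)\theta\big)}q$$
and resets $\xi$ to zero. In particular, it never outputs $\xi_i$.

All predictions are linear in the functions $1$, $\cos(\xi_i\theta)$ and $\sin(\xi_i\theta)$. These functions are linearly independent and are spanned by the read probabilities. Every $\xi$ is reachable, so the rank is $2k+1$.

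The policy makes a uniformly chosen read with probability $p=1/(4kq)$, and otherwise a uniformly chosen turn. A word containing a read has $\gamma=0$. Hence $\langle\gamma\rangle_{\pi,n}\le d(1-p)^n$ and $T\le\lceil p^{-1}\ln(16d^2)\rceil$.

Take any countable realization. Call a pair $(r,r')$ of hidden states *ambiguous* if at least two different turns can lead from $r$ to $r'$ with output zero. We claim that a run of consecutive turns almost surely contains fewer than $kq$ ambiguous transitions.

Otherwise, on some path of positive probability, there are a coordinate $i$ and $q$ transitions that each allow two different increments of $\xi_i$. By the Cauchy–Davenport inequality $|X+X'|\ge\min\{q,|X|+|X'|-1\}$, a sum of $q$ two-element subsets of $\mathbb Z_q$ is all of $\mathbb Z_q$. The same hidden path is thus compatible with every final value of $\xi_i$. Its last hidden state answers the $i$-th read with some $j$ with positive probability. Choosing the turns so that $\xi_i=j$ gives a contradiction.

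A window of $2kq$ steps contains no read with probability at least $\frac12$. Let $U_t$ be the event that step $t$ is a turn and $(S_{t-1},S_t)$ is not ambiguous. By the claim, the average of $\Pr(U_t)$ over any such window is at least $\frac14$.

Put $\Lambda=k\log q-3$, which we may assume to be positive. On $U_t$ the pair $(S_{t-1},S_t)$ determines the turn, so each pair occurs together with $U_t$ with probability at most $q^{-k}$. By Kraft's inequality, at most $2^\Lambda$ pairs have total codeword length at most $\Lambda$. These pairs account for probability at most $\frac18$. Hence $\ell(S_{t-1})+\ell(S_t)>\Lambda$ with probability at least $\frac18$ on average over the window, which gives the stated bound.

Finally, let $k=1$ and regard $\bar x\mapsto\pi(\bar x)f(\bar x)$ as a stochastic process over $\Sigma$. Since the policy is i.i.d. with full support, multiplication by $\pi$ identifies the two state spaces and preserves mass and order. The rank and the forgetting time are therefore unchanged. For an HMM realizing this process, the claim on ambiguous transitions follows by extending the hidden path to the next read, which occurs almost surely, and then altering the turns so that $\xi_1$ equals the output of that read. The remaining steps are the same. ■
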